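# Almost-Sure Reconstruction of Discrete Measures by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Abstract
2. Introduction to the Reconstruction Problem
3. A Short Proof of Almost-Sure Unicity
4. A Consequence for Sliced Wasserstein Methods
5. Perspectives and Conclusion

## 1 Abstract

This note revisits the main theorem of Eloi Tanguy's thesis on generalised Wasserstein barycentres ([11], Theorem 4.1.6), later published with Rémi Flamary and Julie Delon [12]. Fix a finitely supported probability measure on $\mathbb{R}^d$, then draw linear maps whose rows are independent and give no mass to hyperplanes. The theorem states that if there are more than $d$ rows in total, then almost surely no other probability measure has the same images by these maps. We give a simpler proof, at the full strength of both versions.

Section 2 sets up the problem and recalls the earlier work.

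Section 3 contains the proof. The published argument needs three almost-sure facts: a random matrix is invertible, an extra row rejects the spurious solutions of a family of linear systems, and one of the maps separates the atoms. We replace all three with one induction of a few lines, which gives the support and the weights together. It also yields an explicit formula for the measure.

Section 4 draws a consequence for the empirical Sliced Wasserstein distance.

## 2 Introduction to the Reconstruction Problem

### 2.1 Notations

- $\mathcal{P}(\mathbb{R}^d)$ is the set of Borel probability measures on $\mathbb{R}^d$, and $\mathcal{P}_2(\mathbb{R}^d)$ is the subset of those with a finite second moment.
- $P\#\gamma$ is the image of $\gamma$ by $P$, that is, $P\#\gamma(B)=\gamma(P^{-1}(B))$.
- $\mathrm{W}_2$ is the 2-Wasserstein distance. We only use that it vanishes exactly when its two arguments are equal.
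- A *flat* is an affine subspace of $\mathbb{R}^d$. The empty set is a flat of dimension $-1$. A flat strictly contained in another has a strictly smaller dimension.

### 2.2 The Reconstruction Problem

Fix a finite set $Z=\{z_1,\dots,z_L\}\subset\mathbb{R}^d$ and a probability measure $\gamma_0=\sum_{l=1}^L b_l\delta_{z_l}$. Consider linear maps $P_i:\mathbb{R}^d\to\mathbb{R}^{d_i}$ and weights $\lambda_i>0$, for $1\le i\le p$.

**Problem 2.2.1 — Reconstruction [11]**

Find the generalised barycentres, in the sense of [3], of the measures $\nu_i:=P_i\#\gamma_0$:

$$\operatorname*{argmin}_{\gamma\in\mathcal{P}_2(\mathbb{R}^d)}\ \sum_{i=1}^p\lambda_i\,\mathrm{W}_2^2(\nu_i,P_i\#\gamma).\tag{RP}$$

The energy vanishes at $\gamma_0$, so its minimisers are the measures for which every term vanishes. These are the elements of $\mathcal{M}\cap\mathcal{P}_2(\mathbb{R}^d)$, where

$$\mathcal{M}:=\{\gamma\in\mathcal{P}(\mathbb{R}^d)\ :\ P_i\#\gamma=P_i\#\gamma_0\ \text{ for all } i\}.$$

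We work with $\mathcal{M}$ itself, without any moment condition. The theorem also describes the set of points that are compatible with all the maps:

$$S:=\bigcap_{i=1}^p\,(Z+\operatorname{Ker}P_i)=\bigcap_{i=1}^p P_i^{-1}(P_iZ).$$

The matrices $P_i$ have $D:=d_1+\dots+d_p$ rows in total, which we draw at random under the following assumption.

> $\mathcal{H}$: the vectors are independent, and each of them, say $u$, satisfies $\mathbb{P}(u\cdot v=0)=0$ for every fixed $v\neq0$.

This covers i.i.d. rows with a density, as in [11], and uniform rows on the unit sphere. It also covers the most general setting of [12], where the rows are independent with possibly different laws that give no mass to hyperplanes.

### 2.3 Reminders on Earlier Results

The deterministic unicity theorems of Rényi [10] and Heppes [6] use a number of projections that grows with $L$. For random maps, the condition $D>d$ suffices whatever the value of $L$ ([11], Theorem 4.1.6, and [12], Theorem 2). The proof in [12] is the simplest that we know of, and we compare ours with it in §3.3.

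For projections onto lines, closely related statements were obtained earlier by Dossal, Duval and Poon ([4], §7) and by Holler, Schlüter and Wirth [7]. Like [11] and [12], these works use one argument to locate the atoms and another to separate or weigh them.

Our proof borrows two classical ideas. The first is to look, for each point, for a projection that separates it from the other atoms; this goes back to [10] and [6]. The second is to pick a point on each piece of an unwanted set, and to lower the dimension with an equation that fails at these points. This is the textbook proof of Kronecker's theorem that $d+1$ equations suffice to define an algebraic set in dimension $d$ (see [8], Chapter V). The same count underlies the finite witness theorems of [5] and [1]. We use none of these results.

### 2.4 Example

Let $Z=\{(0,0),(1,1)\}\subset\mathbb{R}^2$. We follow the points $x$ that each direction confuses with some element of $Z$ *other than $x$*.

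- After the direction $(1,0)$, two vertical lines remain, each deprived of its point of $Z$.
- After the direction $(0,1)$, only the points $(1,0)$ and $(0,1)$ remain.
- After any third direction with two non-zero coordinates, nothing remains.

Each direction has removed one dimension. The proof below shows that this is what happens almost surely.

## 3 A Short Proof of Almost-Sure Unicity

### 3.1 Masked Points

**Definition 3.1.1 — Masking**

A vector $u$ *masks* a point $x\in\mathbb{R}^d$ if $u\cdot x=u\cdot z$ for some $z\in Z\setminus\{x\}$. The point $x$ may or may not belong to $Z$.

**Lemma 3.1.2 — One dimension per row**

Let $u_1,\dots,u_m$ satisfy $\mathcal{H}$, and let $F$ be a fixed flat with $\dim F<m$. Then almost surely, no point of $F$ is masked by all of $u_1,\dots,u_m$.

**Proof**

We use induction on $m$. If $m=0$, then $F$ is empty.

Let $m\ge1$. A point of $F$ masked by $u_m$ lies in one of the finitely many flats

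$$F_z:=\{x\in F\ :\ u_m\cdot x=u_m\cdot z\},\qquad\text{where } z\in Z\text{ and }F\setminus\{z\}\neq\varnothing.$$

For each such $z$, fix $y\in F\setminus\{z\}$. Almost surely $u_m\cdot(y-z)\ne0$, so that $y\notin F_z$ and $\dim F_z\le\dim F-1<m-1$.

Now condition on $u_m$. This fixes the flats $F_z$ and leaves the law of the other vectors unchanged. By the induction hypothesis, almost surely no $F_z$ contains a point masked by all of $u_1,\dots,u_{m-1}$. ∎

*Note on measurability.* The set of $(u_1,\dots,u_m,x)$ such that $x\in F$ is masked by every $u_k$ is a finite union of intersections of a closed set with an open set. It is therefore $\sigma$-compact, and so is its projection on $(u_1,\dots,u_m)$. The event in the lemma is thus Borel, and the conditioning is justified by Fubini's theorem.

### 3.2 Almost-Sure Unicity

**Theorem 3.2.1 — Almost-sure unicity [11, 12]**

Let $Z$ and $\gamma_0$ be fixed as in §2.2. If the rows of the $P_i$ satisfy $\mathcal{H}$ and $D>d$, then almost surely

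$$S=Z\qquad\text{and}\qquad\mathcal{M}=\{\gamma_0\}.$$

In particular, $\gamma_0$ is almost surely the only solution of (RP).

**Proof**

Apply Lemma 3.1.2 to the $D$ rows, with $F=\mathbb{R}^d$. Almost surely, for every $x\in\mathbb{R}^d$, some row of some $P_i$ does not mask $x$. The corresponding fibre $K_x:=P_i^{-1}(\{P_ix\})$ then satisfies

$$K_x\cap Z\subset\{x\}.\tag{1}$$

— *Step 1: $S=Z$.* Clearly $Z\subset S$. If $x\in S$, then $K_x$ meets $Z$, so $x\in Z$ by (1).

— *Step 2: $\mathcal{M}=\{\gamma_0\}$.* Any $\gamma\in\mathcal{M}$ agrees with $\gamma_0$ on the preimages of Borel sets by the $P_i$. It thus gives mass $1$ to each $P_i^{-1}(P_iZ)$, hence to their intersection $S=Z$. Both measures being carried by $Z$, (1) gives for every $z\in Z$

$$\gamma(\{z\})=\gamma(K_z)=\gamma_0(K_z)=\gamma_0(\{z\}).\tag{2}$$

Hence $\gamma=\gamma_0$. ∎

The proof of the main theorem is complete. Relation (1) also tells us how to read $\gamma_0$ from the data.

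**Property 3.2.2 — Reconstruction formula**

Under the assumptions of Theorem 3.2.1, almost surely,

$$\forall x\in\mathbb{R}^d,\qquad\gamma_0(\{x\})=\min_{1\le i\le p}\nu_i(\{P_ix\}).$$

**Proof**

Each $\nu_i(\{P_ix\})$ is the $\gamma_0$-mass of a fibre containing $x$, so it is at least $\gamma_0(\{x\})$. By (1), equality holds for the fibre $K_x$. ∎

The right-hand side is the estimator of the count-min sketch of Cormode and Muthukrishnan [2], with linear maps in place of hash functions. Here it is exact at all points simultaneously.

### 3.3 Discussing the Simplification

Both our proof and that of [12] use the observation that a solution is carried by $S$. The proof in [12] then has four stages.

1. It splits $S$ into the solution sets of $L^p$ linear systems, one for each assignment of an atom to each map.
2. It solves each system using the first $d$ rows, which almost surely form an invertible matrix. This fact is taken as known in [12], and is obtained by induction in [11], Lemma 4.1.4.
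3. It conditions on these rows and tests the solution against the next row. There are two cases, according to whether the solution is the atom assigned to that row.
4. It returns to the randomness to show that $P_1$ is injective on $Z$, which determines the weights.

Lemma 3.1.2 is the same kind of induction as the one that stage 2 needs on its own: a random hyperplane misses a given point, and so lowers a dimension. Applied to masked points, this induction proves the whole theorem, for three reasons.

- The lemma concerns an arbitrary flat, so there is no assignment to keep track of and no system to solve.
- Passing from a point to the empty set is a drop in dimension like any other, so the last row needs no separate treatment.
- Masking makes no distinction between atoms and other points. A spurious point of $S$ is masked by every row, and so is an atom that collides with another atom under each map. One statement excludes both, which removes stage 4.

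## 4 A Consequence for Sliced Wasserstein Methods

Let $\theta_1,\dots,\theta_p$ be independent and uniform on the unit sphere of $\mathbb{R}^d$, and let $P_i:=\theta_i^T$. The empirical Sliced Wasserstein distance is defined on $\mathcal{P}_2(\mathbb{R}^d)$ by

$$\widehat{\mathrm{SW}}_p^{\,2}(\alpha,\beta):=\frac1p\sum_{i=1}^p\mathrm{W}_2^2(P_i\#\alpha,P_i\#\beta).$$

Since Lemma 3.1.2 holds on every flat, it can take prior information on the support into account.

**Property 4.1 — Separation on a union of flats**

Let $V\supset Z$ be a fixed finite union of flats of dimension at most $k$, and assume $p>k$. Then almost surely, $\gamma_0$ is the only $\gamma\in\mathcal{P}_2(\mathbb{R}^d)$ such that $\gamma(V)=1$ and $\widehat{\mathrm{SW}}_p(\gamma,\gamma_0)=0$.

**Proof**

Apply Lemma 3.1.2 to each flat of $V$. Almost surely, every $x\in V$ has a fibre $K_x$ satisfying (1), and thus $S\cap V=Z$. A measure $\gamma$ as in the statement belongs to $\mathcal{M}$, so $\gamma(Z)=\gamma(S\cap V)=1$, and (2) applies. ∎

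For $V=\mathbb{R}^d$, this is Property 4.2.4 of [11]. If $\gamma_0$ and its competitors are carried by the vectors with at most $k$ non-zero coordinates, then $k+1$ directions suffice, whatever the value of $d$.

## 5 Perspectives and Conclusion

### 5.1 Perspectives

As in [11] and [12], the set $Z$ is fixed before the maps are drawn, and the exceptional event depends on it. Finding one family of directions that works for all $L$-point clouds at once is a different problem, in which the number of directions must grow with $L$. Our argument does not address it; see [9] for recent bounds.

### 5.2 Conclusion

Under $\mathcal{H}$, each row almost surely removes one dimension from the set of points masked so far. After $d+1$ rows that set is empty, so every point has a fibre that contains no other atom. The support, the weights and the reconstruction formula all follow from these fibres.
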